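# Limits of a Łojasiewicz Lower Level in Bilevel Group DRO

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel group distributionally robust optimization tunes a robustness parameter over a convex training problem. Shen, Lin and Wang (2026) suggest replacing convexity with a Kurdyka–Łojasiewicz (KL) condition. Such conditions do not pass from group losses to their mixtures, and we determine what this costs. We consider $G$ smooth nonnegative losses with an exact first-order oracle, and study the best approximation ratio attainable with polynomially many queries.

If every average of $r$ groups, drawn with repetition, satisfies the Polyak–Łojasiewicz (PL) inequality with condition number $\kappa$, there is a sharp transition. The ratio is finite for $\kappa<r$, and infinite for $\kappa>r$ once $G$ is large. If the inequality holds for every weighted mixture of $r\ge2$ groups and $G\ge2r$, the ratio is $1+\Theta((\kappa-1)/r)$ for all $\kappa>1$. Both results hold for every value of the robustness parameter, and the query lower bounds are exponential in the dimension.

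## 1 Introduction

A model with small average loss can still fail on a subpopulation. Group distributionally robust optimization (GDRO; Sagawa et al., 2020) guards against this by training against an adversary who reweights the groups. Its success depends on how much freedom the adversary has.

Shen, Lin and Wang (2026) learn this freedom from validation data through a bilevel problem. Their oracle inequality bounds the learned model's worst-group risk by that of any reference model, with leading constant one, plus regularization and sampling terms. Both the inequality and their solver (Shen, He, Wang and Lin, 2026) need a convex lower level, so only a linear head is trained there. Their first proposed extension is a nonconvex-concave lower level under a KL condition.

This proposal involves a choice that convexity hides. When all group losses are convex, so is every mixture that the adversary can form. A Łojasiewicz inequality has no such closure property. One may assume it for single groups, for small collections of groups, or for all mixtures, which leads to our question:

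> *On which mixtures must a Łojasiewicz condition hold for the guarantee of bilevel GDRO to survive, and how much is lost when it holds on fewer?*

For smooth nonnegative losses in the first-order oracle model, our answer has three parts.

1. **Exactness needs every mixture.** Fix a finite robustness parameter and $\kappa>1$, and assume PL on a prescribed set of mixtures. The best ratio is one if and only if that set is dense.
2. **Batches have a sharp threshold.** Under PL on all batches of $r$ groups, descent attains a finite ratio if $\kappa<r$. If $\kappa>r$ and $G$ is large, no subexponential algorithm does, even when one model has zero loss on every group.
3. **Unequal weights remove the threshold.** Under PL on all mixtures of $r\ge2$ groups, with $G\ge2r$, the best ratio is $1+\Theta((\kappa-1)/r)$. For a KL exponent $\theta\in(1/2,1)$, a fixed large enough KL constant and bounded initial loss, the best additive error is $\Theta(r^{-1/(2\theta)})$.

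## 2 A Łojasiewicz Framework for GDRO

### 2.1 Group DRO with Nonconvex Losses

Let $L_1,\dots,L_G:\mathbb R^d\to[0,\infty)$ have $1$-Lipschitz gradients. Any weight decay is included in the losses. For $q$ in the simplex $\Delta_G$, write
$$F_q=\sum_gq_gL_g,\qquad F_q^*=\inf_WF_q(W),\qquad \Omega(q)=\frac\eta2\|q-u\|^2,\qquad u=\frac{\mathbf 1}{G}.$$
The lower-level objective with robustness parameter $\eta\in[0,\infty]$ is
$$V_\eta(W)=\max_{q\in\Delta_G}\{F_q(W)-\Omega(q)\}.\tag{1}$$
For $\eta=\infty$ we allow only $q=u$, with $\Omega(u)=0$. Thus $F_u=V_\infty\le V_\eta\le V_0=\max_gL_g$. Smoothness gives
$$\tfrac12\|\nabla F_q(W)\|^2\le F_q(W)-F_q^*\le F_q(W).\tag{2}$$
For $\kappa\ge1$, the losses are **$\kappa$-PL on $\mathcal Q\subseteq\Delta_G$** if
$$F_q(W)-F_q^*\le\frac\kappa2\|\nabla F_q(W)\|^2\qquad\text{for all }q\in\mathcal Q,\ W\in\mathbb R^d.\tag{3}$$

Unit smoothness is only a normalization. If the losses are $\beta$-smooth and $\|\nabla F_q\|^2\ge2\mu(F_q-F_q^*)$, then replacing $W$ by $W/\sqrt\beta$ gives (3) with $\kappa=\beta/\mu$.

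A query at $W$ returns all $G$ losses and gradients. Put $M_0=\max_gL_g(0)$.

**Definition 2.1.** Fix $G,\eta,\kappa$ and $\mathcal Q$. A ratio $\alpha\ge1$ is *attainable* if a randomized algorithm, for every $\varepsilon\in(0,1)$ and every instance satisfying (3), uses $\operatorname{poly}(d,1/\varepsilon)$ queries and returns $\widehat W$ with
$$\mathbb E\,V_\eta(\widehat W)\le\alpha\inf V_\eta+\varepsilon M_0.$$
Let $\alpha^*(\mathcal Q)$ be the infimum of attainable ratios, or $\infty$ if there are none.

Our upper bounds use a number of queries independent of $d$. Our lower bounds hold against $e^{\Omega(d)}$ queries.

### 2.2 Warm-up: When Is the Lower Level Exactly Solvable?

**Theorem 2.2 (Exactness).** *Let $G\ge2$, $\kappa>1$ and $\eta<\infty$. Then $\alpha^*(\mathcal Q)=1$ if and only if $\mathcal Q$ is dense in $\Delta_G$. In that case $\lceil\kappa\log(1/\varepsilon)\rceil$ queries suffice.*

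Sufficiency is the familiar two-sided PL phenomenon (Yang et al., 2020). Necessity shows that no finite list of mixtures can replace it. In particular, PL for every group and every equally weighted union of groups is not enough.

### 2.3 PL on Batches of Groups

Let $\mathcal B_r=\{q\in\Delta_G:rq\in\mathbb Z^G\}$. These are the averages of $r$ groups with repetition allowed, so they include the single groups. When each group is one example, they are the minibatch losses.

**Theorem 2.3 (Sharp Threshold).** *Let $r\ge1$ and $\eta\in[0,\infty]$.*

*(a) If $\kappa<r$, then for every $G$,*
$$\alpha^*(\mathcal B_r)\le\Lambda^2,\qquad \Lambda=\frac{r-1/\kappa}{r-\kappa}.$$
*For $\eta\in\{0,\infty\}$ the bound improves to $\Lambda$.*

*(b) If $G>r$ and $\kappa>r(G-1)/(G-r)$, then $\alpha^*(\mathcal B_r)=\infty$. This covers every $\kappa>r$ once $G$ is large.*

*(c) If $\eta=\infty$, $G>r$ and $\kappa<r(G-1)/(G-r)$, then $\alpha^*(\mathcal B_r)<\infty$.*

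With $r=1$, part (b) says that two PL groups admit no finite ratio, however close $\kappa>1$ is to one.

### 2.4 PL on Weighted Mixtures of Few Groups

Let $\mathcal S_r\supseteq\mathcal B_r$ consist of the mixtures with at most $r$ nonzero weights.

**Problem with batches.** Theorem 2.3(a) compares the adversary's mixture with a random batch. Each draw has weight $1/r$, and (3) multiplies the resulting gradient variance by $\kappa$. The comparison is useless when $\kappa\ge r$.

**Our solution.** We add one group at a time, with weight of order $1/(\kappa+t)$ at step $t$, and retrain after each addition. The method only ever minimizes mixtures on which PL holds. Together with descent, it is optimal up to the constant multiplying $(\kappa-1)/r$.

**Theorem 2.4 (Optimal Ratio).** *There is an absolute constant $c>0$ such that, for all $r\ge2$, $G\ge2r$, $\kappa>1$ and $\eta\in[0,\infty]$,*
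$$1+c\,\frac{\kappa-1}{r}\ \le\ \alpha^*(\mathcal S_r)\ \le\ 1+192\,\frac{\kappa-1}{r}.$$
*The upper bound holds for every $G$.*

So when groups are plentiful, ratio $1+\varepsilon$ requires PL on mixtures of order $\max\{2,(\kappa-1)/\varepsilon\}$ groups, and that many suffice.

### 2.5 General KL Exponents

For $\theta\in(1/2,1)$, weaken (3) to
$$F_q-F_q^*\le\frac\kappa2\left(\|\nabla F_q\|^{1/\theta}+\|\nabla F_q\|^2\right).\tag{4}$$
For small gradients this is the KL inequality with exponent $\theta$. The second term permits quadratic growth far away.

**Theorem 2.5 (KL Rate).** *Let $M_0\le1$, $r\ge1$ and $\eta\in[0,\infty]$. If (4) holds on $\mathcal B_r$, then $2r$ queries find $\widehat W$ with*
$$V_\eta(\widehat W)-\inf V_\eta\le5\kappa\,r^{-1/(2\theta)}.$$
*Conversely, let $G\ge2r$ and $\kappa\ge\kappa_\theta$, a constant depending only on $\theta$. Even if (4) holds on $\mathcal S_r$, no algorithm with $e^{o(d)}$ queries guarantees an expected error bound smaller than $r^{-1/(2\theta)}/64$.*

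### 2.6 Consequences for the Oracle Inequality

The instances behind Theorem 2.4 separate the *average* loss of any output from the *worst-group* loss of a hidden model.

**Corollary 2.6.** *Fix $r\ge2$, $G\ge2r$ and $\kappa>1$. For every $n$ there is a random instance in dimension at most $G+n$, $\kappa$-PL on $\mathcal S_r$, with a point $W^\circ$ whose norm and positive worst-group loss do not depend on $n$. Every algorithm making at most $e^{n/4}$ queries returns, with probability at least $1-2e^{-n/8}$, a point with*
$$\frac1G\sum_gL_g(\widehat W)\ge\Big(1+c\,\frac{\kappa-1}{r}\Big)\max_gL_g(W^\circ).$$

Make each group distribution a point mass, so that training, validation and population losses coincide. No subexponential method then keeps the leading constant one of Shen, Lin and Wang (2026, Theorem 2.1), whatever it tunes and however much data it has. Their primal-dual gap also stays bounded away from zero for every $\eta$, because it is at least $V_\eta(\widehat W)-\inf V_\eta$.

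**Remark 2.7 (Scope).** Our upper bounds concern the lower-level problem. They also approximate the optimal bilevel value when training and validation losses coincide, since that value is $\inf V_0$. Our lower bounds concern objective values, with $\mathcal Q$ fixed in advance. They do not preclude finding stationary points, or exploiting a KL assumption placed directly on $V_\eta$.

## 3 Related Works

**GDRO.** Soma et al. (2022) give near-optimal algorithms and lower bounds for convex GDRO. For nonconvex losses, Chen et al. (2017) turn an approximate minimizer for every mixture into a robust distribution over models. They also show that finding a single robust model is NP-hard in general. Cao et al. (2026) treat the nonconvex case of a single neuron. We return one model and assume structure only on sparse mixtures.

**Łojasiewicz conditions.** Gradient descent converges linearly under PL (Polyak, 1963; Karimi et al., 2016), with optimal dependence on $\kappa$ (Yue et al., 2023). The closest positive result is that of Yang et al. (2020), whose two-sided condition requires PL for every value of the adversary's variable. Khan and Xu (2026) study minimax problems under an extended KL property, with GDRO as an example. Pan and Li (2026) prove polynomial lower bounds when PL holds for the maximizing variable. We know of no earlier result relating the attainable ratio to the set of mixtures on which PL holds.

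**Bilevel optimization.** Shen and Chen (2023) and Chen, Xu and Zhang (2024) obtain stationarity guarantees under PL-type assumptions on a minimization lower level. The latter also prove hardness for general convex lower levels. Our obstruction arises earlier, in solving the robust lower level itself.

**Techniques.** Our descent step is the gradient mapping for minimax problems (Nesterov, 2004, §2.3). The sampling argument uses Maurey's empirical method (Pisier, 1981). Adding groups one at a time is a randomized Frank–Wolfe method, in the spirit of coreset constructions (Clarkson, 2010). Hiding a bump in high dimension is classical (Nemirovski and Yudin, 1983). The work here is to hide a bump of the largest possible order while every sparse mixture stays globally PL.

## 4 Hard Instances

Write $W=(y,x)$ with $x\in\mathbb R^n$. Given a radius $\rho$ and a uniformly random $\sigma\in\{\pm1\}^n$, set
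$$x_\sigma=\frac{2\rho\,\sigma}{\sqrt n},\qquad b(z)=(1-\|z\|^2)_+^2.$$
We have $0\le b\le1$ and $\|\nabla b\|\le2$, and $\nabla b$ is $8$-Lipschitz. Appendix C verifies the three constructions below.

**Inconsistent equations.** Let $y$ range over $\{y\in\mathbb R^G:\sum_gy_g=0\}$, and put
$$L_g=\tfrac12(1-y_g-w)^2,\qquad w=b\big((y,\,x-x_\sigma)/\rho\big).\tag{5}$$
Any $r<G$ of the equations $y_g=1$ are consistent. All $G$ losses vanish together only at the center of the bump.

**Hidden well.** Given losses $\ell_g(y)$, a center $y^0$ and a depth $h$, put
$$L_g=\ell_g(y)-h\,b\big((y-y^0,\,x-x_\sigma)/\rho\big).\tag{6}$$
The well lies where every mixture in $\mathcal Q$ already has a large gradient.

**Hidden gate.** Let $r\ge2$, $m=2r\le G$ and $0<\mu\le1/24$. Assign $\lfloor G/m\rfloor$ groups to each of $m$ types, and set
$$\pi=\frac{\lfloor G/m\rfloor}{G}\in\Big[\frac1{2m},\frac1m\Big],\qquad a=\frac{\pi}{\pi+\mu},\qquad D=\frac{a\sqrt m}{12},\qquad\rho=\frac D8.$$
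For $y\in\mathbb R^m$, let $s(y)=\sum_jy_j/\sqrt m$. Let $H(z)=\int_0^z\min\{t_+,D\}\,dt$, and define
$$B(y,x)=H\Big(s(y)-11D-D\,b\big((x-x_\sigma)/\rho\big)\Big).$$
A group of type $j$ has loss
$$L_g=\tfrac12(1-y_j)^2+\tfrac12\sum_i(y_i-a)_+^2+B(y,x)+\tfrac\mu2\|W\|^2.\tag{7}$$
For leftover groups, replace the first term by $\frac12(1-a)^2$. The barrier $B$ is inactive at the minimizer of every sparse mixture. It obstructs fitting all types together unless $x$ opens the gate.

## 5 Conclusion

The guarantee of bilevel GDRO under a Łojasiewicz condition depends on which mixtures satisfy the condition. We located the threshold for batches and found the optimal order of the ratio for weighted mixtures.

Two directions remain. The first is to settle the boundary $\kappa=r$, the range $r<G<2r$, and the best constants in Theorem 2.4, which we have not optimized. The second is to extend the upper bounds to validation losses that differ from the training losses.

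### AI use statement

An AI system produced the results, proofs and text. The proofs have not been machine-checked.

## Appendix A: Two First-Order Methods

From now on we write $V=V_\eta$.

**Algorithm 1 (Robust descent).** Start at $W_0=0$. For $t=0,\dots,T-1$, compute
$$q_t\in\arg\max_{q\in\Delta_G}\Big\{F_q(W_t)-\Omega(q)-\tfrac12\|\nabla F_q(W_t)\|^2\Big\}.\tag{8}$$
Set $h_t=\nabla F_{q_t}(W_t)$ and $W_{t+1}=W_t-h_t$. Return $W_T$. Each step takes one query and one convex quadratic program in $G$ variables.

**Algorithm 2 (Group addition).** Set $Q_1=e_g$ for a uniformly random group $g$. For $t=1,\dots,r-1$:

1. Run $k$ unit-step gradient descent iterations on $F_{Q_t}$ from $0$, obtaining $W_t$.
2. Let $q_t$ attain the maximum in (1) at $W_t$, and draw $g\sim q_t$.
3. Set $Q_{t+1}=(1-\gamma_t)Q_t+\gamma_te_g$, where $\gamma_t=2/(t+16\kappa)$.

Return the $W_t$ with the smallest $V(W_t)$.

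## Appendix B: Upper Bounds

**Roadmap.** We analyze robust descent, compare its mixture with a random batch, and then analyze group addition. Throughout, $W'$ is an arbitrary reference point.

### B.1 Warm-up: Robust Descent

**Lemma B.1.** *Algorithm 1 satisfies*
$$V(W_{t+1})\le F_{q_t}(W_t)-\Omega(q_t)-\tfrac12\|h_t\|^2\le V(W_t)-\tfrac12\|h_t\|^2.\tag{9}$$
*If $q$ attains the maximum in (1) or (8) at a point $W$, then $F_q(W)\le2V(W)$.*

*Proof.* For every admissible $p$, smoothness gives
$$F_p(W_{t+1})-\Omega(p)\le\big[F_p(W_t)-\Omega(p)-\langle\nabla F_p(W_t),h_t\rangle\big]+\tfrac12\|h_t\|^2.$$
The bracket is concave in $p$ and has the same gradient at $q_t$ as the objective in (8). It is therefore maximized at $q_t$, which proves (9).

For $0<\eta<\infty$, the objectives in (1) and (8) are $\eta$-strongly concave. They are at most $V(W)$, and by (2) they are nonnegative at $u$. Hence a maximizer satisfies $\Omega(q)\le V(W)$. This is trivial for $\eta\in\{0,\infty\}$. Finally, $F_q(W)\le V(W)+\Omega(q)$. ∎

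Summing (9) and using $0\le V(W_T)\le V(0)\le M_0$, we find some $t<T$ with
$$\|h_t\|^2\le\frac{2M_0}T,\qquad V(W_T)\le F_{q_t}(W_t)-\Omega(q_t).\tag{10}$$

**Proof of sufficiency in Theorem 2.2.** The inequalities $F_q(W)-F_q(W')\le\frac\kappa2\|\nabla F_q(W)\|^2$ are preserved under limits in $q$, so (3) holds on all of $\Delta_G$. Since $F_q^*-\Omega(q)\le\inf V$, (9) gives
$$V(W_{t+1})-\inf V\le\frac{\kappa-1}2\|h_t\|^2\le(\kappa-1)\big(V(W_t)-V(W_{t+1})\big).$$
The error thus contracts by $1-1/\kappa$ at each step. ∎

### B.2 Comparison with a Random Batch

Let $Q\in\mathcal B_r$ be the empirical distribution of $r$ independent draws from $q$. Then $\mathbb EQ=q$, and expanding the square gives, at every point,
$$\mathbb E\|\nabla F_Q\|^2=(1-\tau)\|\nabla F_q\|^2+\tau\sum_gq_g\|\nabla L_g\|^2,\qquad\tau=\frac1r.\tag{11}$$
If $q=u$ and $G>r$, sampling without replacement gives the same identity with $\tau=(G-r)/(r(G-1))$.

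**Lemma B.2.** *Assume (3) on $\mathcal B_r$. In either sampling scheme, if $\kappa\tau<1$, then*
$$F_q(W)\le\frac{1-\tau/\kappa}{1-\kappa\tau}\,F_q(W')+\frac{\kappa\|\nabla F_q(W)\|^2}{2(1-\kappa\tau)}.$$

*Proof.* Apply (3) at $W$ and (2) at $W'$ to get
$$F_Q(W)-F_Q(W')\le\frac\kappa2\|\nabla F_Q(W)\|^2-\frac12\|\nabla F_Q(W')\|^2.$$
Take expectations using (11). Bound the individual gradients from above by (2) at $W$, and from below by (3) at $W'$. With $I=\sum_gq_g\inf L_g\ge0$, this yields
$$F_q(W)-F_q(W')\le\frac\kappa2\|\nabla F_q(W)\|^2+\kappa\tau\big(F_q(W)-I\big)-\frac\tau\kappa\big(F_q(W')-I\big).$$
The total coefficient of $I$ is nonpositive. Drop that term and rearrange. ∎

**Proof of Theorem 2.3(a) and (c).** By (10) and Lemma B.2 with $\tau=1/r$ and $q=q_t$,
$$V(W_T)\le\Lambda F_q(W')-\Omega(q)+\frac{\kappa M_0}{T(1-\kappa\tau)}.$$
Put $p=u+(q-u)/\Lambda\in\Delta_G$. Since the losses are nonnegative,
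$$V(W')\ge F_p(W')-\Omega(p)\ge\frac{F_q(W')}\Lambda-\frac{\Omega(q)}{\Lambda^2}.$$
This gives ratio $\Lambda^2$. If $\eta\in\{0,\infty\}$, then $\Omega(q)=0$ and $F_q(W')\le V(W')$, which gives ratio $\Lambda$. For (c) we have $q=u$, and we sample without replacement. ∎

**Proof of the upper bound in Theorem 2.5.** The function $\psi(z)=\frac\kappa2(z^{1/(2\theta)}+z)$ is increasing and concave. Take $T=2r$ and $q=q_t$ as in (10). Lemma B.1 gives $F_q(W_t)\le2$. By (2) and (11),
$$\mathbb E\|\nabla F_Q(W_t)\|^2\le\frac1r+\frac4r.$$
Then (4) and Jensen's inequality give
$$V(W_T)-V(W')\le F_q(W_t)-F_q(W')\le\psi(5/r)\le5\kappa r^{-1/(2\theta)}.\qquad∎$$

### B.3 Group Addition

**Lemma B.3.** *Assume (3) on $\mathcal S_r$ with $r\ge2$. With $k=\lceil\kappa\log(2\kappa(16\kappa+r)/\varepsilon)\rceil$, Algorithm 2 satisfies*
$$\mathbb EV(\widehat W)\le\Big(1+\frac{16\kappa}{r-1}\Big)V(W')+\varepsilon M_0.$$

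*Proof.* **Step 1: Inner accuracy.** Each $Q_t$ with $t\le r$ lies in $\mathcal S_r$. A gradient step contracts $F_{Q_t}-F_{Q_t}^*$ by $1-1/\kappa$. By (2),
$$\|\nabla F_{Q_t}(W_t)\|^2\le\xi:=\frac{\varepsilon M_0}{\kappa(16\kappa+r)}.$$

**Step 2: One addition.** Write $\gamma=\gamma_t$. By (2), $\|\nabla F_{Q_{t+1}}(W_t)\|^2\le2\xi+4\gamma^2L_g(W_t)$. Applying (3) to the new mixture at the old point gives
$$F_{Q_{t+1}}^*\ge(1-\gamma)F_{Q_t}^*+(\gamma-2\kappa\gamma^2)L_g(W_t)-\kappa\xi.$$
Define $Z_t=\mathbb E[F_{Q_t}(W')-F_{Q_t}^*]\ge0$, so that $Z_1\le F_u(W')\le V(W')$. Now average over $g\sim q_t$. The definition of $q_t$ and Lemma B.1 give
$$F_{q_t}(W')-F_{q_t}(W_t)\le V(W')-V(W_t),\qquad F_{q_t}(W_t)\le2V(W_t).$$
Put $v=\mathbb EV(\widehat W)\le\mathbb EV(W_t)$. Since $4\kappa\gamma_t\le1$, we obtain
$$Z_{t+1}\le(1-\gamma_t)Z_t+\gamma_t\big(V(W')-v\big)+4\kappa\gamma_t^2v+\kappa\xi.$$

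**Step 3: Summation.** Let $K=16\kappa$ and $w_t=(t+K-1)(t+K-2)$. Then $w_{t+1}(1-\gamma_t)=w_t$ and $4\kappa\gamma_t^2w_{t+1}\le K$. Multiply by $w_{t+1}$ and sum over $t<r$ to get
$$0\le w_rV(W')-\big[w_r-w_1-K(r-1)\big]v+(r-1)w_r\kappa\xi.$$
The bracket equals $(r-1)(K+r-2)$. Therefore
$$v\le\Big(1+\frac K{r-1}\Big)V(W')+(K+r-1)\kappa\xi,$$
and the last term is at most $\varepsilon M_0$. ∎

**Proof of the upper bound in Theorem 2.4.** Let $z=(\kappa-1)/r$.

If $z\le1/10$, then $r-\kappa\ge2r/5$ and $\kappa-1/\kappa\le2zr$. Hence $\Lambda\le1+5z$, and Theorem 2.3(a) gives ratio $\Lambda^2\le1+13z$.

If $z>1/10$, then $\kappa-1>1/5$, so $\kappa\le6(\kappa-1)$. Since $r-1\ge r/2$, Lemma B.3 gives ratio $1+192z$. ∎

## Appendix C: Lower Bounds

**Roadmap.** We show that no subexponential algorithm finds the bump. For each instance of Section 4, we then check smoothness, the Łojasiewicz inequality and the gap in values. The final rescaling to unit smoothness changes $\rho$ but no loss values.

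### C.1 Setup

Call $(y,x)$ *visible* if $\|x-x_\sigma\|>\rho$. At visible points, each construction agrees with the instance obtained by deleting its bump, and that instance does not depend on $\sigma$.

**Lemma C.1.** *An algorithm making at most $e^{n/4}$ queries outputs a visible point with probability at least $1-2e^{-n/8}$.*

*Proof.* If $\|x-x_\sigma\|\le\rho$, then $x\ne0$ and
$$2\langle x,x_\sigma\rangle\ge\|x\|^2+3\rho^2\ge2\sqrt3\,\rho\|x\|.$$
Thus $\langle x/\|x\|,\sigma\rangle\ge\sqrt{3n}/2$. For fixed $x$, Hoeffding's inequality bounds the probability of this by $e^{-3n/8}$.

Fix the algorithm's randomness and run it on the instance without the bump. With probability at least $1-(e^{n/4}+1)e^{-3n/8}$ over $\sigma$, all its queries and its output are visible. In that event the run on the true instance is identical. ∎

In each construction, $M_0$ is independent of $n$ and $\sigma$. Suppose that $V\ge v>0$ at visible points and $\inf V\le v'$, with $v,v'$ also independent of $n$ and $\sigma$. Taking $\varepsilon$ small and then $n$ large shows that
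$$\alpha^*\ge v/v',\tag{12}$$
where $v/0=\infty$.

### C.2 Inconsistent Equations

**Proof of Theorem 2.3(b).** Use (5), and write $\phi_g=1-y_g-w$. At visible points $F_u=\frac12(1+\|y\|^2/G)\ge\frac12$. At $(0,x_\sigma)$ every loss is zero.

On the subspace $\sum_gy_g=0$, the gradient of $y_g$ is $e_g-u$, of squared norm $1-1/G$. On the support of $w$ we have $|\phi_g|\le1+\rho$. The Hessian of $L_g$ is $\nabla\phi_g\nabla\phi_g^\top-\phi_g\nabla^2w$ almost everywhere, so $L_g$ is smooth with constant
$$\beta=\Big(\sqrt{1-1/G}+\frac2\rho\Big)^2+\frac{8(1+\rho)}{\rho^2}.$$

For $q\in\mathcal B_r$, set $z_g=q_g\phi_g$. At most $r$ weights are nonzero, and each of them is at least $1/r$. Hence $|\sum_gz_g|\le\sqrt r\|z\|$ and $\|z\|^2\ge2F_q/r$. Moreover,
$$\nabla F_q=-\sum_gz_g(e_g-u)-\Big(\sum_gz_g\Big)\nabla w,$$
and the first sum has squared norm $\|z\|^2-(\sum_gz_g)^2/G\ge(1-r/G)\|z\|^2$. For large $\rho$ it follows that
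$$\|\nabla F_q\|^2\ge2\mu F_q,\qquad\mu=\frac1r\Big(\sqrt{1-r/G}-\frac{2\sqrt r}\rho\Big)^2.$$
As $\rho\to\infty$, the ratio $\beta/\mu$ tends to $r(G-1)/(G-r)<\kappa$. Fix a large enough $\rho$, independent of $n$, and apply (12). ∎

**Remark C.2 (Explicit losses).** Given a Boolean formula, replace $w$ by a sum of bumps centered at $(0,2\rho\sigma)$, one for each satisfying assignment $\sigma$. Their supports are disjoint, so the estimates above are unchanged. The sum can be evaluated in polynomial time by testing the sign vector of $x$. Thus, for losses given by programs, distinguishing $\inf V=0$ from $\inf V\ge1/2$ is NP-hard in the setting of Theorem 2.3(b).

### C.3 Hidden Wells

**Lemma C.3.** *Let the $\ell_g$ be $\beta$-smooth and bounded below, and put $f_q=\sum_gq_g\ell_g$. Suppose that*
$$\|\nabla f_q(y)\|\ge\gamma,\qquad f_q(y)-\inf f_q\ge\gamma\rho/2$$
*for all $q\in\mathcal Q$ and $\|y-y^0\|\le\rho$. Take $h=\delta\gamma\rho$ in (6), with $0<\delta\le1/4$. Then each $L_g$ is $(\beta+8\delta\gamma/\rho)$-smooth, and for $q\in\mathcal Q$,*
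$$F_q^*=\inf f_q,\qquad F_q\le f_q,\qquad\|\nabla F_q\|\ge(1-2\delta)\|\nabla f_q\|.$$

*Proof.* The subtracted term is supported where $\|y-y^0\|\le\rho$. It is at most $\gamma\rho/2$, so it does not lower the infimum. Its gradient has norm at most $2\delta\gamma$ and is $(8\delta\gamma/\rho)$-Lipschitz. ∎

**Proof of necessity in Theorem 2.2.** Choose $q^0\in\Delta_G$ and $\rho\in(0,1]$ with $\operatorname{dist}(q^0,\mathcal Q)\ge2\rho$. Let $\ell_g(y)=\frac12\|y-e_g\|^2+o_g$ on $\mathbb R^G$. Then $f_q(y)-\inf f_q=\frac12\|y-q\|^2$.

Apply Lemma C.3 with $y^0=q^0$, $\gamma=\rho$ and $\delta=\min\{\kappa-1,1\}/20$. The resulting condition number is at most
$$\frac{1+8\delta}{(1-2\delta)^2}\le1+15\delta\le\kappa.$$
Choose offsets $o_g\ge1$ so that $\ell_g(q^0)-\eta q^0_g$ does not depend on $g$. The losses are then nonnegative, and $q^0$ maximizes $p\mapsto f_p(q^0)-\Omega(p)$. Call this maximum $v$.

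At visible points $V\ge f_{q^0}(y)-\Omega(q^0)\ge v$, whereas $V(q^0,x_\sigma)=v-\delta\rho^2$. Now apply (12). ∎

**Proof of the lower bound in Theorem 2.4 for $\kappa\le\kappa_0:=38400$.** Use the same construction with $q^0=u$ and $o_g=0$. For $q\in\mathcal S_r$,
$$\|q-u\|^2\ge\frac1r-\frac1G\ge\frac1{2r},$$
so we may take $\rho^2=1/(8r)$. The losses remain nonnegative because Lemma C.3 preserves their infima.

At visible points $F_u\ge v:=\frac12(1-1/G)$. At $(u,x_\sigma)$ every loss equals $v-\delta\rho^2>0$. The ratio is at least
$$1+2\delta\rho^2\ge1+\frac{\kappa-1}{80\kappa_0r}.\qquad∎$$

**Proof of the lower bound in Theorem 2.5.** Put $p=1/(1-\theta)$ and $p'=1/\theta$. On $\mathbb R^G$, let $R$ be the convex, $(p-1)$-smooth function with $R(0)=0$ and $\nabla R(y)=\min\{\|y\|,1\}^{p-2}y$. Its conjugate satisfies
$$\nabla R^*(z)=\min\{\|z\|,1\}^{p'-2}z,\qquad R^*(z)=\theta\|z\|^{p'}\ \text{ for }\|z\|\le1.$$
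Set $\ell_g(y)=1+R(y)-\langle e_g-u,y\rangle\ge0$.

**Step 1: KL inequality.** With $z=q-u$ and $z'=\nabla R(y)$, we have $\nabla f_q(y)=z'-z$ and
$$f_q(y)-\inf f_q=R^*(z)-R^*(z')-\langle\nabla R^*(z'),z-z'\rangle.$$
The Jacobian of $\nabla R^*$ at $\zeta\ne0$ has norm at most $\|\zeta\|^{p'-2}+1$. Along any segment of length $l$, this bound integrates to at most $2l^{p'-1}/(p'-1)+l$. Hence $f_q$ satisfies (4) with a constant depending only on $\theta$.

**Step 2: The well.** Put $s=(2r)^{-1/2}$ and $\rho=\frac\theta2s^{p'-1}$. For $q\in\mathcal S_r$ we have $s\le\|z\|\le1$. If $\|y\|\le\rho$, then $\|\nabla R(y)\|\le\rho^{p-1}\le s/2$, and so
$$\|\nabla f_q(y)\|\ge s/2,\qquad f_q(y)-\inf f_q\ge\theta\|z\|^{p'}-\rho\|z\|\ge s\rho.$$
Apply Lemma C.3 with $y^0=0$, $\gamma=s/2$ and $\delta=1/4$. The smoothness constant grows by $s/\rho\le4$, and gradient norms shrink by at most a factor of two. After rescaling, (4) holds on $\mathcal S_r$ with some constant $\kappa_\theta$. The losses are nonnegative and $M_0=1$.

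At visible points $F_u\ge1$. At the center of the well every loss equals
$$1-\frac{\theta s^{p'}}{16}\le1-\frac{r^{-1/(2\theta)}}{64}.$$
Lemma C.1 completes the proof. ∎

### C.4 The Hidden Gate

**Proof of the lower bound in Theorem 2.4 for $\kappa>\kappa_0$.** Use (7) with $\mu=1600/\kappa\le1/24$.

**Step 1: Smoothness.** The argument of $H$ has squared gradient norm at most $1+(2D/\rho)^2=257$, and its gradient is $(8D/\rho^2)$-Lipschitz. Since $H'$ is $1$-Lipschitz and $0\le H'\le D$, the barrier is $(257+512)$-smooth. Each loss is therefore $800$-smooth.

**Step 2: Sparse minimizers avoid the barrier.** Fix $q\in\mathcal S_r$, and let $p_j$ be its total weight on type $j$. Write
$$F_q(y,x)=f_q(y)+B(y,x)+\tfrac\mu2\|x\|^2.$$
The function $f_q$ is $\mu$-strongly convex, and its minimizer $y^*$ solves
$$p_j(1-y_j^*)=\mu y_j^*+(y_j^*-a)_+.$$
Thus $y_j^*=0$ when $p_j=0$, and $0\le y_j^*\le a+p_j$ otherwise. Also $ra\ge(1/r+4\mu)^{-1}\ge3/2$. Hence
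$$\sum_jy_j^*\le ra+1\le\tfrac53ra,\qquad\text{that is,}\qquad s(y^*)\le10D.$$
In particular $B(y^*,x)=0$ for every $x$.

**Step 3: PL inequality.** Let $\Gamma=f_q(y)-f_q(y^*)+B(y,x)$. For fixed $x$ it is $\mu$-strongly convex in $y$, with minimum zero. Therefore
$$\|\nabla_yF_q\|^2\ge2\mu\Gamma,\qquad F_q-F_q^*=\Gamma+\tfrac\mu2\|x\|^2.$$
There are two cases.

- If $s(y)\le11D$ or $\|x-x_\sigma\|\ge\rho$, then $\nabla_xF_q=\mu x$. So $\|\nabla F_q\|^2\ge2\mu(F_q-F_q^*)$.
- Otherwise $\|y-y^*\|\ge D\ge3\rho\ge\|x\|$, so $\Gamma\ge\frac\mu2\|x\|^2$. Then $\|\nabla F_q\|^2\ge\mu(F_q-F_q^*)$.

The condition number is thus at most $800/(\mu/2)=\kappa$.

**Step 4: The gap.** Let $A=\frac12(1-a)^2+\frac12\mu ma^2$. At a visible point, dropping nonnegative terms and completing the square gives
$$F_u\ge A+\frac{\pi+\mu}2\|y-a\mathbf 1\|^2+H\big(s(y)-11D\big).$$
Note that $s(a\mathbf 1)=12D$. If $s(y)\le23D/2$, then $\|y-a\mathbf 1\|\ge D/2$. Otherwise the last term is at least $D^2/8$. As $\pi+\mu\le1$, both cases give
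$$F_u\ge v:=A+\frac{(\pi+\mu)D^2}8.$$
At $W^\circ=(a\mathbf 1,x_\sigma)$ the barrier vanishes, and every loss equals $v':=A+\mu D^2/32$. Using $1-a=a\mu/\pi$, $m\le1/\pi$ and $D^2=a^2m/144$, we get
$$v'\le\frac{a^2\mu(\pi+\mu)}{\pi^2},\qquad v-v'\ge\frac{(\pi+\mu)a^2m}{1536}.$$
Consequently,
$$\frac v{v'}-1\ge\frac{m\pi^2}{1536\,\mu}\ge\frac1{12288\,r\mu}\ge\frac{\kappa}{2\cdot10^7\,r}.$$
Together with (12) and Appendix C.3, this proves Theorem 2.4 with $c=1/(2\cdot10^7)$. ∎

**Proof of Corollary 2.6.** In both ranges of $\kappa$, we bounded $F_u$ from below at visible points and computed every group loss at one hidden point. The norm of that point does not depend on $n$. Apply Lemma C.1. ∎

**Remark C.4.** The losses (7) contain weight decay on every coordinate, and each mixture in $\mathcal S_r$ has the unique minimizer $(y^*,0)$. For $\kappa>\kappa_0$, the lower bound therefore persists under coercivity and uniqueness of the sparse minimizers.
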